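# Federated Learning with an Archive of Past Models: The Optimal Cost of Initial Model Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clients of a federated learning (FL) system change, the server can restart from a weighted average of models archived in earlier sessions. Existing rules for choosing the weights do not guarantee that this average is as good as the best archived model, and evaluating all $N$ archived models takes $N$ broadcasts. We ask how many broadcasts the guarantee requires. For smooth, strongly convex losses with sufficiently large condition number $\kappa$, and for $N\ge\sqrt\kappa$, the deterministic answer is

$$\Theta\!\left(\frac{\kappa^{1/3}\log N}{(\log\kappa)^{2/3}}\right).$$

The constructed average has loss no larger than that of any archived model, with no additive error. The bound does not depend on the dimension or on the geometry of the archive. The lower bound holds even when the current optimum is known to be archived, and randomization can save at most a factor of order $(\log\kappa)^{1/3}$. By comparison, selecting the best archived model requires $N-1$ broadcasts.

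## 1 Introduction

In FL with client arrival and departure, each change of the client set starts a new session with a new objective. Anonymous (n.d.) proposes archiving the final model of each session and initializing later sessions with a weighted average of the archive. The weights come from comparing gradient fingerprints, which are obtained by briefly training a fixed pilot model. The method is supported by experiments, but the accompanying convergence bound does not cover it.

A natural requirement is that the constructed model be no worse for the current clients than any model the server already owns. In particular, if the current optimum is in the archive, it should be recovered exactly. *How many pilot models must the server broadcast to guarantee this?*

**Challenges:** Two standard approaches are available. Evaluating the whole archive has a cost that grows linearly with the age of the system. Running accelerated gradient descent over its convex hull costs $O(\sqrt\kappa\log(1/\varepsilon))$ broadcasts and leaves an error $\varepsilon$. No fixed $\varepsilon$ suffices, because recurring client sets can produce models that lie arbitrarily close together, on many different scales.

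**Illustrative Example:** Let the archive consist of the coordinate vectors $e_1,\dots,e_N$, and let the loss be a multiple of $\|w\|^2$ with a shallow dent near one of them. Finding the best archived model means searching for the dent one vector at a time. Yet the plain average beats all $N$ models. We show that averaging can avoid such a search for every archive and every smooth, strongly convex loss.

**Contributions:**

- We construct a weighted average that is at least as good as every archived model, using $O(\kappa^{1/3}\log(\kappa N)/(\log\kappa)^{2/3})$ broadcasts.
- We prove a matching deterministic lower bound, including the power of $\log\kappa$, and a nearly matching randomized one.
- We show that the logarithmic dependence on $N$ is lost if the server must select an archived model, fix its pilots in advance, or choose them without consulting the archive.

## 2 Related Work

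Averaging stored models is used for initialization by Anonymous (n.d.) and for improving accuracy by Wortsman et al. (2022). Dinitz et al. (2022) and Srinivas & Blum (2024) study warm starts that compete with several predicted solutions. These works do not determine the first-order cost of matching the best member of a list.

The closest optimization results concern Euclidean-smooth objectives on the $\ell_1$ ball. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain error $\widetilde O(T^{-3})$ after $T$ queries, nearly matching the lower bound of Guzmán & Nemirovski (2015). Our exponent $1/3$ comes from the mechanism they found. Our inner solver is the accelerated level method of Lan (2015), in the form given by Loginov et al., with the Steiner point replaced by a smoothed centroid to avoid a logarithmic loss. A related centroid appears in Bubeck et al. (2020). We also use quorum clustering (Carmi et al., 2005) and trimmed convex hulls (Koshevoy & Mosler, 1997). Our lower bounds build on the smoothed maxima of Guzmán & Nemirovski and the exponential random shifts of Loginov et al.

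The cost of these optimization methods diverges as the error tends to zero. This includes the restarted method of Loginov et al., whose condition number is measured with $\ell_1$ strong convexity and is at least the dimension. Our guarantee has zero error, uses the Euclidean condition number, and holds for an arbitrary finite set. The main new ingredients are a test that rules out a whole range of scales at once, and a hard archive that repeats a covering design across scales.

## 3 Dynamic FL with an Archive of Models

Consider the start of a session with client set $\mathbb K$. The global loss is $F=\sum_{k\in\mathbb K}p_kF_k$, where $p_k$ is the data share of client $k$. The server holds an archive $\mathbb A\subset\mathbb R^M$ of at most $N$ models. We assume no relation between $\mathbb A$ and the current clients.

**Probes:** A *probe* broadcasts one model $w$ and aggregates the clients' exact losses and gradients into $F(w)$ and $\nabla F(w)$. Probes may depend on earlier answers. Several models sent in one round count as several probes. Computation at the server is free.

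**Goal:** A model $w$ *dominates the archive* if

$$F(w)\le\min_{a\in\mathbb A}F(a).\tag{1}$$

We call a model $a$ *certified* once the answers imply that $F(a)\ge F(w)$ for some probed $w$. When all of $\mathbb A$ is certified, the best probed model satisfies (1).

## 4 Complexity Analysis

**Assumption 1 (Strong Convexity and Smoothness).** *$F$ is $\mu$-strongly convex and $L$-smooth, where $\mu$ and $L$ are known and $\kappa=L/\mu\ge2$.*

We rescale so that $\mu=1$ and $L=\kappa$. All implied constants are absolute. Two lemmas prepare the main result, and in both, $m\ge2$ and $q\ge1$ are integers. The first competes approximately with most members of a list.

**Lemma 1 (Trimmed Comparison).** *Let $v_1,\dots,v_p$ be points with $1\le p\le mq$, each within distance $\rho$ of one of $m$ given centers. Suppose the points and centers lie in a ball of radius $D$. For any $\varepsilon>0$, using*

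$$O\!\left((\kappa\rho^2\log m/\varepsilon)^{1/3}+m\log^2(2+\kappa D^2/\varepsilon)\right)$$

*probes in $\operatorname{conv}\{v_i\}$, the server finds a probed point $y$ and fewer than $q$ exceptional indices such that $F(v_i)\ge F(y)-\varepsilon$ for every other index $i$.*

The second lemma turns two approximate comparisons into an exact one.

**Lemma 2 (Scale Test).** *Let $0<\rho\le2R$. Let $S_1,S_2$ be sets of at most $mq$ points each, lying in a common ball of radius $D$. Suppose that*

1. *$S_1$ is covered by $m$ balls of radius $\rho$ centered in that ball, and*
2. *every open ball of radius $R/2$ contains fewer than $q$ points of $S_2$.*

*Then, using*

$$O\!\left(\left(\frac{\rho}{R}\,\kappa\log m\right)^{1/3}+m\log^2\!\left(2+\frac{\kappa D^2}{\rho R}\right)\right)\tag{2}$$

*probes in $\operatorname{conv}(S_1\cup S_2)$, the server certifies all but fewer than $2q$ points of one of the two sets.*

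*Proof:* Both lemmas are proved in Appendix A. □

**Theorem 1 (Upper Bound).** *For every archive, a deterministic procedure finds a dominating model using*

$$O\Big(\underbrace{\kappa^{1/3}}_{(a)}\ \underbrace{(\log\kappa)^{1/3}}_{(b)}\ \underbrace{\big(1+\log N/\log\kappa\big)}_{(c)}\Big)\tag{3}$$

*probes. The output and all probed models are convex combinations of archived models.*

*Proof:* Deferred to Appendix B. □

**Theorem 2 (Lower Bound).** *There are constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $N\ge\sqrt\kappa$.*

1. *For some archive of at most $N$ models, every deterministic procedure guaranteeing (1) needs at least $c\,\kappa^{1/3}\log N/(\log\kappa)^{2/3}$ probes in the worst case.*
2. *For some archive of at most $N$ models, every randomized procedure achieving (1) with probability at least $1/2$ for each loss needs a budget of at least $c\,\kappa^{1/3}\log N/\log\kappa$ probes.*

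*Both statements allow probes and outputs anywhere in $\mathbb R^M$, and both hold under the promise that the minimizer of $F$ belongs to the archive.*

*Proof:* Deferred to Appendix C. □

Each factor in (3) has a separate source. Factor (a) balances probes that lower the loss against probes that cut away candidate averages. Factor (b) is the price of competing with all but a $\kappa^{-\Theta(1)}$ fraction of the remaining models. Factor (c) counts how often this reduction is repeated. By Theorem 2, their product cannot be improved.

The cost is $O(\sqrt\kappa)$ for archives as large as $\exp(\kappa^{1/6}(\log\kappa)^{2/3})$. Up to that size, exploiting the entire archive costs no more, in order, than halving the error once by accelerated gradient descent (Nesterov, 2004).

## 5 Initial Model Construction by Adaptive Pilots

**Motivation:** A bound that is free of the archive's geometry must measure progress by the number of uncertified models. The procedure therefore works in phases, each of which divides this number by at least $\kappa^{1/5}$.

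**Intuition:** Suppose $y$ is nearly as good as a family of tightly clustered models. If a distant model beats $y$, strong convexity makes a short step toward it noticeably better than $y$. Finding such an improvement beats the tight clusters outright. Failing to find one certifies most of the distant models. This dichotomy lets the server search over scales.

**Clustering:** Let $m=\lceil\kappa^{1/4}\rceil$, let $S$ be the set of uncertified models, and let $n=|S|$. If $n\le m$, probe all of $S$ and output the best model probed so far. Otherwise put $q=\lceil n/m\rceil$.

While at least $q$ models are unassigned, find a smallest closed ball that is centered at an unassigned model and contains at least $q$ unassigned models. Call its center $c_j$ and its radius $r_j$. Form a cluster $C_j$ from $q$ of these models, including $c_j$. *Postpone* the leftover models to the next phase.

**Localization:** For each $j$, probe $c_j$, and then probe a minimizer $c_j'$ of $\langle\nabla F(c_j),\cdot\rangle$ over $C_j$. Let $c$ be the $c_j'$ of smallest loss, and set

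$$\Gamma=\max_{u\in\operatorname{conv}S}\Big\{\langle\nabla F(c),c-u\rangle-\frac\kappa2\|u-c\|^2\Big\},\qquad D=\sqrt{8\kappa\Gamma}.\tag{4}$$

Probe the maximizer $c^+$. Certify all models at distance at least $D$ from $c$, and all clusters with $r_j\le D/(2\kappa)$. Postpone the remaining members of clusters with $r_j\ge2D$. The other models are *active*.

**Search over Scales:** Maintain an interval $[r_-,r_+]$ that contains the cluster radius of every active model, starting from $[D/(2\kappa),2D]$. Write $\Lambda=\log_2(r_+/r_-)$. While active models remain, choose

$$(\rho,R)=\begin{cases}(2^{\Lambda/3}r_-,\ 2^{2\Lambda/3}r_-),&\Lambda>1,\\ (r_+,\ r_-),&\Lambda\le1.\end{cases}$$

Let $S_1$ be the active models with cluster radius at most $\rho$, and let $S_2$ be those with cluster radius at least $R$. Apply Lemma 2. Remove from the active models the set that it mostly certifies, and postpone the uncertified members of that set. If $S_1$ was removed, set $r_-=\rho$. Otherwise set $r_+=R$. The next phase begins when no active model remains.

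## 6 Comparison with Baselines

We compare with three simpler strategies in the worst case.

**Proposition 1.** *For deterministic procedures guaranteeing (1), the following statements hold.*

1. *If the output must belong to $\mathbb A$, some archive requires $N-1$ probes.*
2. *If all probes are chosen before any answer is seen, some archive requires $\lfloor N/2\rfloor$ probes.*
3. *Let $\kappa\ge\kappa_0$ and $V\ge1$. In some dimension, every rule that chooses $V$ probes adaptively, but without consulting the archive, receives identical answers from two losses with distinct minimizers. It therefore fails on the archive formed by those two minimizers.*

*Proof:* Deferred to Appendix D. □

| Strategy | Probes needed to guarantee (1) |
|---|---|
| Select one archived model | $\Theta(N)$ |
| Fix all pilots in advance | $\Omega(N)$ |
| Train from a pilot without consulting the archive | Unbounded, even for $N=2$ |
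| Adaptive weighted averages | $\Theta(\kappa^{1/3}\log N/(\log\kappa)^{2/3})$ |

*Table 1: Deterministic worst-case costs for $\kappa\ge\kappa_0$ and $N\ge\sqrt\kappa$.*

**Takeaways:** Once its pilot is fixed, the fingerprint of Anonymous (n.d.) falls under part 3 for single-client sessions with exact gradients, where each local step is one probe. Two sessions with different optima can then share a fingerprint and receive equal softmin weights at every temperature. These optima may be close, so this does not conflict with the reported empirical gains. It shows that an exact guarantee needs probes chosen with the archive in view.

## 7 Conclusion

We determined, up to constant factors, the deterministic cost of constructing an initial model that is as good as the best of $N\ge\sqrt\kappa$ archived models. The result concerns communication with exact losses and gradients. Its constants are large, and we make no claim about the server's running time. Noisy probes and the remaining $(\log\kappa)^{1/3}$ gap for randomized procedures are left open.

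## 8 Reproducibility

The paper contains no experiments. The appendices give complete proofs, using standard convex analysis and the two facts stated in Appendix A.

## References

Anonymous. Federated learning with dynamic client arrival and departure: Convergence and rapid adaptation via initial model construction. Manuscript under review, n.d.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

P. Carmi, S. Dolev, S. Har-Peled, M. J. Katz, and M. Segal. Geographic quorum system approximations. *Algorithmica*, 41, 2005.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. arXiv:2210.12438, 2022.

G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25, 1997.

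G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111, 1991.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.

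R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.

M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. arXiv:2203.05482, 2022.

## A Proofs of Lemmas 1 and 2

For a nonempty compact convex set $K\subset\mathbb R^M$, define the Wills functional and the Gaussian width by

$$W(K)=\int_{\mathbb R^M}e^{-\pi d(x,K)^2}dx,\qquad \omega(K)=\mathbb E\max_{x\in K}\langle\xi,x\rangle,$$

where $d$ is Euclidean distance and $\xi$ is a standard Gaussian vector. From its definition, $W$ is at least $1$, monotone, translation invariant, and subadditive over finite covers.

**Fact 1** (McMullen, 1991; see Vitale, 1996). *$\log W(K)\le\sqrt{2\pi}\,\omega(K)$.*

**Fact 2** (Grünbaum's inequality; Lovász & Vempala, 2007). *Under a log-concave probability density, a halfspace whose boundary contains the mean has probability at most $1-1/e$.*

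Let $z_\eta(K)$ be the mean of the log-concave density proportional to $e^{-\pi d(x,K)^2/\eta^2}$.

**Lemma 3.** *The point $z=z_\eta(K)$ lies in $K$. If $K'\subset K$ is nonempty, compact and convex, and $d(z,K')\ge\eta$, then $W(K'/\eta)\le\frac23W(K/\eta)$.*

*Proof:* Rescale so that $\eta=1$, and let $\Pi$ be the projection onto $K$. The gradient of $e^{-\pi d(x,K)^2}$ is $-2\pi(x-\Pi x)e^{-\pi d(x,K)^2}$, and it integrates to zero. Hence $z$ is also the mean of $\Pi x$, so $z\in K$.

Translate so that $z=0$. There is a unit vector $u$ with $\langle u,v\rangle\ge1$ for all $v\in K'$. If $\langle u,x\rangle<0$, then $\|v-x\|^2\ge\|v-x-u\|^2+1$ for all such $v$, and so

$$d(x,K')^2\ge d(x+u,K')^2+1.$$

This halfspace therefore contributes at most $e^{-\pi}W(K')$ to $W(K')$. By Fact 2 and $K'\subset K$, its complement contributes at most $(1-1/e)W(K)$. Finally, $(1-1/e)/(1-e^{-\pi})<2/3$. □

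**Proof of Lemma 1.** If $p<q$, probe $v_1$ and declare every index exceptional. Otherwise let

$$K=\Big\{\sum_i\lambda_iv_i:\ 0\le\lambda_i\le1/q,\ \sum_i\lambda_i=1\Big\}.$$

*Size of $K$.* Let $\bar v_i$ be $v_i$ minus its center, so that $\|\bar v_i\|\le\rho$. Define $E$ in the same way as $K$, with $\bar v_i$ in place of $v_i$. For $t>0$, two applications of Jensen's inequality give

$$e^{t\omega(E)}\le\frac1q\sum_i\mathbb E\,e^{t\langle\xi,\bar v_i\rangle}\le m\,e^{t^2\rho^2/2}.$$

Optimizing over $t$ yields $\omega(E)\le\bar\omega:=\rho\sqrt{2\log m}$.

We have $K\subset U+E$, where $U$ is a ball of radius $D$ in the affine hull of the centers. That hull has dimension at most $m$. So $U$ is covered by at most $(1+2D/\eta)^m$ balls of radius $\eta$ in the hull, each of Gaussian width at most $\eta\sqrt m$. By Fact 1,

$$\log W(K/\eta)\le m\log(1+2D/\eta)+\sqrt{2\pi}\,(\sqrt m+\bar\omega/\eta).\tag{5}$$

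*The solver.* Let $y$ be the best point probed in this call, and let $\widehat F\le F$ be the maximum of the tangent affine functions obtained. Call $F(y)-\min_K\widehat F$ the *gap*. Begin by probing any point of $K$ and then a minimizer of its tangent over $K$. By smoothness, the gap is now at most $2\kappa D^2$.

While the gap exceeds $\varepsilon$, run a stage. At the start of a stage with gap $\Delta$, fix

$$\tau=F(y)-\frac\Delta2,\qquad\eta=\max\big\{(\bar\omega\Delta/\kappa)^{1/3},(\Delta/\kappa)^{1/2}\big\},\qquad\alpha=\frac{\Delta}{4\kappa\eta^2}\le\frac14.$$

Repeat the following steps as long as $K_\tau=\{u\in K:\widehat F(u)\le\tau\}$ is nonempty and $F(y)>\tau+\Delta/4$.

1. Put $z=z_\eta(K_\tau)$ and probe $x=(1-\alpha)y+\alpha z$. Let $T_x$ be the tangent at $x$.
2. If some $z'\in K_\tau$ satisfies $T_x(z')\le\tau$ and $\|z'-z\|\le\eta$, probe $y'=(1-\alpha)y+\alpha z'$.
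3. Update $y$ and $\widehat F$.

All probes lie in $K$. When the stage ends, the gap is at most $3\Delta/4$.

*Counting iterations.* If $z'$ exists, smoothness and convexity give

$$F(y')\le T_x(y')+\frac\kappa2\alpha^2\eta^2\le(1-\alpha)F(y)+\alpha\tau+\frac{\alpha\Delta}8\le F(y)-\frac{\alpha\Delta}8.$$

This happens at most $1+2/\alpha\le9+8(\kappa\bar\omega^2/\Delta)^{1/3}$ times in the stage.

If $z'$ does not exist, then either $K_\tau$ becomes empty or, by Lemma 3, $W(K_\tau/\eta)$ falls to at most $2/3$ of its value. This potential never increases during the stage and is at least $1$. By (5), the whole stage uses

$$O\big((\kappa\bar\omega^2/\Delta)^{1/3}+m\log(2+\kappa D^2/\varepsilon)\big)$$

probes. There are $O(\log(2+\kappa D^2/\varepsilon))$ stages, and the first terms are dominated by a geometric series with sum $O((\kappa\bar\omega^2/\varepsilon)^{1/3})$. This gives the stated cost.

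*Exceptional indices.* At termination, declare $i$ exceptional if $\widehat F(v_i)<F(y)-\varepsilon$. The average of $q$ such points would lie in $K$ and satisfy the same inequality, which contradicts the stopping rule. Every other index has $F(v_i)\ge\widehat F(v_i)\ge F(y)-\varepsilon$. □

**Proof of Lemma 2.** If either set has fewer than $2q$ points, no probe is needed. Otherwise put $\sigma=\rho/8\le R/4$ and $\varepsilon=\sigma R/24$. Apply Lemma 1 to $S_1$ with accuracy $\varepsilon$, obtaining $y$.

Fewer than $q$ points of $S_2$ lie at distance less than $R/2$ from $y$. For every other $a\in S_2$, define

$$t_a=\frac{\sigma}{\|a-y\|}\le\frac12,\qquad v_a=y+t_a(a-y).$$

By strong convexity,

$$F(a)\le F(y)\quad\Longrightarrow\quad F(v_a)\le F(y)-\tfrac12t_a(1-t_a)\|a-y\|^2\le F(y)-3\varepsilon.\tag{6}$$

All the points $v_a$ lie within distance $\sigma\le\rho$ of $y$. Apply Lemma 1 to them with accuracy $\varepsilon$, obtaining $y'$.

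- If $F(y')\le F(y)-\varepsilon$, every nonexceptional $a\in S_1$ has $F(a)\ge F(y')$ and is certified.
- Otherwise every nonexceptional $v_a$ has $F(v_a)\ge F(y')-\varepsilon>F(y)-2\varepsilon$. Then (6) gives $F(a)>F(y)$, so fewer than $2q$ points of $S_2$ remain uncertified.

Since $\varepsilon=\rho R/192$, the two calls have the cost stated in (2). □

## B Proof of Theorem 1

Increasing $\kappa$ preserves Assumption 1, so we may assume that $\kappa$ exceeds a sufficiently large absolute constant. Consider a phase with $n>m$. Then $2\le q\le2n/m$ and $n\le mq$, and there are between $1$ and $m$ clusters.

**Large clusters are spread out.** We claim that, for every $R>0$,

$$\text{an open ball of radius }R/2\text{ contains fewer than }q\text{ points of }\bigcup_{j:\,r_j\ge R}C_j.\tag{7}$$

When the first cluster with $r_j\ge R$ was formed, all points of this union were unassigned. If $q$ of them lay in such a ball, their pairwise distances would be less than $R$. A cluster of radius less than $R$ would then have been available, which proves (7).

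**Localization is correct.** Suppose $a\in S$ and $F(a)<F(c)$. Strong convexity gives $\langle\nabla F(c),c-a\rangle>\frac12\|a-c\|^2$. Taking $u=c+(a-c)/(2\kappa)$ in (4) yields $\Gamma>\|a-c\|^2/(8\kappa)$, that is, $\|a-c\|<D$. Models at distance at least $D$ are therefore certified. If $D=0$, this certifies all of $S$.

Next let $a\in C_j$ with $r_j\le D/(2\kappa)$. Smoothness, the choice of $c_j'$, and convexity give

$$F(c)\le F(c_j')\le T_{c_j}(a)+\kappa r_j^2/2\le F(a)+\Gamma.$$

Smoothness also gives $F(c^+)\le F(c)-\Gamma$. Hence $F(c^+)\le F(a)$, and $a$ is certified.

By (7) with $R=2D$, localization postpones fewer than $q$ models. It uses at most $2m+1$ probes.

**Cost of the search.** The active models and the centers of their clusters lie within distance $3D$ of $c$. Every test has $\rho\le2R$. The clusters supply condition 1 of Lemma 2, and (7) supplies condition 2. Moreover, $\kappa(3D)^2/(\rho R)\le36\kappa^3$.

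Initially $\Lambda=\log_2(4\kappa)$. A test with $\Lambda>1$ has $\rho/R=2^{-\Lambda/3}$ and multiplies $\Lambda$ by $2/3$. In a test with $\Lambda\le1$, both $S_1$ and $S_2$ equal the active set, so the phase ends. There are thus $O(\log\log\kappa)$ tests. Summing over them in reverse order,

$$\sum_{\text{tests}}(\rho/R)^{1/3}\le2^{1/3}+\sum_{k\ge0}2^{-(3/2)^k/9}=O(1).$$

By (2), the number of probes in the phase is

$$O\big((\kappa\log\kappa)^{1/3}+\kappa^{1/4}\log^2\kappa\,\log\log\kappa\big)=O\big((\kappa\log\kappa)^{1/3}\big).$$

**Number of phases.** The phase postpones $O(q\log\log\kappa)$ models, which is at most $n\kappa^{-1/5}$ for large $\kappa$. All other models are certified. There are therefore $O(1+\log N/\log\kappa)$ phases, and (3) follows. Every probe lies in $\operatorname{conv}\mathbb A$ by construction. □

## C Proof of Theorem 2

### C.1 A Family of Losses

Let $n$ be a positive multiple of $16$, and let $1\le s\le n/4$ and $B\ge1$ be integers. Set

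$$G=8n,\qquad\beta=\frac{s}{32n^2},\qquad\gamma=\frac G\beta=\frac{256n^3}s,\qquad r_k=(2G)^{-k}.$$

Write $x\in\mathbb R^{nB}$ as $(r_1x^1,\dots,r_Bx^B)$ with $x^k\in\mathbb R^n$. The *data of block $k$* are an $s$-element set $J_k\subset[n]$ and offsets $b^k\in[0,\infty)^n$. For $u\in\mathbb R^n$ and $i\in[n]$, define

$$\varphi_0^k(u)=\frac1n\Big(s-\sum_{j=1}^nu_j\Big),\qquad\varphi_i^k(u)=u_i-b_i^k,\qquad\lambda_k(u)=s-\sum_{j\in J_k}u_j.$$

For $1\le\ell\le B$ and $0\le i\le n$, define the *pieces*

$$P_{\ell,i}(x)=\tfrac12\|x\|^2+\sum_{k<\ell}r_k^2\lambda_k(x^k)+Gr_\ell^2\varphi_i^\ell(x^\ell)+\sum_{k>\ell}r_k^2\big(\|x^k\|^2-s\big),$$

$$P_*(x)=\tfrac12\|x\|^2+\sum_{k=1}^Br_k^2\lambda_k(x^k).$$

Let $h$ be the maximum of $P_*$ and all $P_{\ell,i}$ with $i\notin J_\ell$, including $i=0$. Put

$$a=(r_1\mathbf 1_{J_1},\dots,r_B\mathbf 1_{J_B}).\tag{8}$$

Then $P_*(x)=\frac12\|x-a\|^2+\frac12\|a\|^2$, and every piece of $h$ is at most $\frac12\|a\|^2$ at $a$. So $a$ minimizes the $1$-strongly convex function $h$.

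The Moreau envelope

$$f(x)=\min_p\Big\{h(p)+\frac\gamma2\|p-x\|^2\Big\}$$

is $\gamma$-smooth and $\gamma/(\gamma+1)$-strongly convex, and its minimizer is also $a$. Its gradient is $\gamma(x-p)$, where $p$ is the minimizing (proximal) point. Thus $F=2f$ satisfies Assumption 1 whenever

$$512n^3\le\kappa s.\tag{9}$$

Probing $F$ is equivalent to probing $f$. If $a\in\mathbb A$, the only dominating model is $a$. We count the output as one extra probe, so it suffices to show that $a$ is not probed early.

**Lemma 4.** *Fix $\ell$, write $b=b^\ell$, and suppose $\sum_ib_i\le s/2$. Let $x$ be a point, and let $i_*\in I\subset[n]\setminus J_\ell$ satisfy*

$$x_j^\ell-b_j\le x_{i_*}^\ell-b_{i_*}-2\beta\qquad\text{for all }j\in[n]\setminus I.\tag{10}$$

*Let $h_I$ be the maximum of the pieces $P_{k,i}$ of $h$ with $k<\ell$ and the pieces $P_{\ell,i}$ with $i\in I\cup\{0\}$. Then the envelopes of $h$ and $h_I$ have the same value and gradient at $x$, and $x\ne a$.*

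The function $h_I$ depends only on the data of earlier blocks and on the offsets indexed by $I$.

*Proof:* Let $p$ be the proximal point of $h_I$ at $x$, and put $u=p^\ell$. The vector $\gamma(x-p)$ is a convex combination of gradients of pieces of $h_I$ at $p$. In block $\ell$, this reads

$$\gamma(x^\ell-u)=(1+2\vartheta)u+G\zeta.$$

Here $\vartheta\in[0,1]$ is the weight on pieces from earlier blocks, and $\zeta$ is a nonnegative combination of $-\mathbf 1/n$ and $\{e_i:i\in I\}$ with total weight $1-\vartheta$. Hence $u=\theta(x^\ell-\beta\zeta)$ for some $\theta\in[1-3/\gamma,1]$.

For $j\in[n]\setminus I$, put $\delta_j=b_j-b_{i_*}-2\beta$, so that $|\delta_j|\le n$. Using (10) and $\zeta_{i_*}-\zeta_j\le1$,

$$u_j-u_{i_*}\le\theta\delta_j+\beta\le\delta_j+3n/\gamma+\beta\le b_j-b_{i_*}.$$

Consequently,

$$H:=\max_{i\in I\cup\{0\}}\varphi_i^\ell(u)=\max_{0\le i\le n}\varphi_i^\ell(u),$$

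and no piece from block $\ell$ exceeds $h_I(p)$ at $p$.

The identity $n\varphi_0^\ell(u)+\sum_{i=1}^n\varphi_i^\ell(u)=s-\sum_ib_i$ gives $4nH\ge s$. Therefore

$$\lambda_\ell(u)=n\varphi_0^\ell(u)+\sum_{i\in[n]\setminus J_\ell}\big(\varphi_i^\ell(u)+b_i\big)\le2nH+\frac s2\le4nH\le GH-1.$$

Now let $P$ be $P_*$ or a piece from a later block. For $k>\ell$ and $v=p^k$, the term of $P(p)-\frac12\|p\|^2$ belonging to block $k$ is $r_k^2$ times one of $\lambda_k(v)$, $G\varphi_i^k(v)$, or $\|v\|^2-s$. The first two are at most $G(1+\|v\|)$, so all three are at most $\|v\|^2-s+G^2$. Comparing $P$ with a piece of $h_I$ that attains $H$, we obtain

$$P(p)\le h_I(p)-r_\ell^2+G^2\sum_{k>\ell}r_k^2<h_I(p).\tag{11}$$

Thus $h(p)=h_I(p)$. Since $h\ge h_I$ everywhere, $p$ is also the proximal point of $h$, and the envelopes agree in value and gradient at $x$. If $x=a$, then $p=a$ and $P_*(p)=h(p)$, which contradicts (11). □

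### C.2 Deterministic Procedures

**The archive.** There is a family $\mathcal J$ of at most $n4^s$ subsets of $[n]$, each of size $s$, such that every set of size $n/2$ is disjoint from some member. To see this, note that a uniformly random $s$-set avoids a given $n/2$-set with probability

$$\prod_{i=0}^{s-1}\frac{n/2-i}{n-i}\ge4^{-s}.$$

So $n4^s$ independent samples fail to have the property with probability at most $2^ne^{-n}<1$. Let $\mathbb A$ consist of all points (8) with $J_1,\dots,J_B\in\mathcal J$.

**The adversary.** Divide the probes into $B$ consecutive groups of $T=n/2$. At the $t$-th probe $x$ of group $\ell$, let $i_t$ maximize $x_i^\ell$ among the indices not yet used in that group. Set $b_{i_t}^\ell=2\beta(t-1)$, and answer using the envelope of $h_I$ with $I=\{i_1,\dots,i_t\}$. When the group ends, set the other offsets of block $\ell$ to $2\beta T$, and choose $J_\ell\in\mathcal J$ disjoint from $\{i_1,\dots,i_T\}$.

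The offsets of each block sum to at most $\beta n^2\le s/2$, and (10) holds with $i_*=i_t$. By Lemma 4, all answers agree with the final loss, and none of the first $Bn/2$ probes equals $a$.

**Parameters.** Take $s=\lfloor(\log_2\kappa)/20\rfloor$, and let $n$ be the largest multiple of $16$ satisfying (9). For large $\kappa$, we have $n=\Theta((\kappa\log\kappa)^{1/3})$, $1\le s\le n/4$, and $n4^s\le\sqrt\kappa$. Set

$$B=\lfloor2\log N/\log\kappa\rfloor\ge\log N/\log\kappa.$$

Then $|\mathbb A|\le N$, and $Bn/2$ is of the order claimed in part 1.

### C.3 Randomized Procedures

Keep the same $B$, take $s=1$, and let $n=\Theta(\kappa^{1/3})$ be the largest multiple of $16$ satisfying (9). The archive consists of all $n^B\le N$ points (8). Draw each $J_k=\{j_k\}$ uniformly and each offset from the exponential distribution with mean $1/(16n)$, all independently. By conditioning on its random choices, we may treat the procedure as deterministic.

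We process the blocks in order and maintain a transcript, which is initially empty. In block $\ell$, simulate $n/16$ further probes from the current transcript, starting with no exposed indices. At a probe $x$, let $i_*$ maximize the score $x_i^\ell-b_i^\ell$ among the unexposed indices, if any remain. Expose $i_*$ and every unexposed index whose score is within $2\beta$ of that maximum. Answer using the envelope of $h_I$, where $I$ is the set of all exposed indices. This simulation does not involve $j_\ell$.

Condition on the earlier blocks and on the exposure history, including the exposed offsets. By induction and memorylessness, the unexposed offsets are independent, and each is a known constant plus an exponential variable of mean $1/(16n)$. This remains true after also conditioning on $i_*$ and its offset, because that only imposes the lower bounds

$$b_j^\ell\ge x_j^\ell-x_{i_*}^\ell+b_{i_*}^\ell.$$

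Each other index is therefore exposed with probability at most $16n\cdot2\beta=1/n$. An index that stays unexposed acquires only a further lower bound, which continues the induction.

Each probe thus exposes at most two indices in expectation, and the block exposes at most $n/8$. Since $j_\ell$ is independent of the simulation, it is exposed with probability at most $1/8$. By Markov's inequality, $\sum_ib_i^\ell>1/2$ also has probability at most $1/8$. Call the block *good* if neither event occurs.

For a good block, Lemma 4 shows that the simulated answers are the true ones and that no simulated probe equals $a$. Append these probes and answers to the transcript. For any other block, leave the transcript unchanged. In both cases, the transcript is a prefix of the true interaction and depends only on the blocks up to $\ell$, so the argument applies to the next block.

The expected number of blocks that are not good is at most $B/4$. By Markov's inequality, at least $B/4$ blocks are good with probability at least $2/3$. On that event, none of the first $Bn/64$ probes equals $a$. A procedure with at most $Bn/64-1$ probes therefore succeeds with probability at most $1/3$ on some loss, which proves part 2. □

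## D Proof of Proposition 1

Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in the open ball of radius $1/2$. For sufficiently small $\delta>0$, the losses in parts 1 and 2 are $1$-strongly convex and $2$-smooth.

**Part 1.** Take $\mathbb A=\{e_1,\dots,e_N\}$ and $F_j(w)=\frac34\|w\|^2-\delta\psi(w-e_j)$. The unique best archived model for $F_j$ is $e_j$. Answer every probe according to $\frac34\|w\|^2$. The $N$ perturbations have disjoint supports, so at least two of the losses remain consistent after $N-2$ probes.

**Part 2.** In dimension one, take $\mathbb A=\{j\pm\delta:1\le j\le\lfloor N/2\rfloor\}$. Fewer than $\lfloor N/2\rfloor$ fixed probes miss some interval $(j-\frac12,j+\frac12)$. The two losses

$$\tfrac34(w-j)^2\mp\tfrac32\delta\,(w-j)\,\psi(w-j)$$

agree outside that interval, and their minimizers are the distinct archived models $j\pm\delta$.

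**Part 3.** Run the adversary of Appendix C.2 with $n=16$, $s=1$, $\mathcal J$ the family of all singletons, and $8(B-1)\ge V$. Condition (9) holds once $\kappa_0$ is large enough. By Lemma 4, the first $V$ answers do not depend on $J_B$. Two different choices of $J_B$ therefore give identical answers and distinct minimizers (8). □
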